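# Attainable Current–Voltage Characteristics in Semiconductor Dopant Profiling

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A two-terminal semiconductor device is specified by its current–voltage characteristic, and the doping profile is the main tool for shaping it. Optimization methods for this task, based on the drift-diffusion model, have been developed in [HP02, BP03, BHP07, PTT17]. They fit the current to a target, usually at one or two applied voltages (cf. [BELM04]). Behind them lies the question of which targets can be reached at all. For a single voltage and a one-dimensional unipolar diode, Burger, Hinze and Pinnau [BHP07, Theorem 9] showed that every current of the correct sign is feasible. They prescribe the potential at the working point and read off the doping, which gives no control at a second voltage. To our knowledge, the set of attainable characteristics has not been determined. Related work concerns the identification of a given profile [BELM04] or multivalued characteristics of particular structures [Mo82, St89, WRO91].

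We shall solve this problem in two and three dimensions for the stationary drift-diffusion model, unipolar or bipolar, with two contacts, constant mobilities and no recombination. Measure the voltage $U$ in units of the thermal voltage. The current $I$ of every steady state satisfies

$$g\,(1-e^{-U})\le I\le g\,(e^{U}-1), \tag{1}$$

where $g$ is the conductance at zero bias. The bounds are Shockley's ideal diode law [Sh49] and the same law with the contacts exchanged. They follow easily from the maximum principle.

Our main result is the converse. On any bounded voltage interval, a compact set is a limit of complete current–voltage diagrams if and only if it satisfies (1) for some $g\ge0$ and contains a continuum extending over the whole interval (Theorem 2). In particular, every continuous curve between the two diode laws can be approximated uniformly. We also obtain a necessary and sufficient condition for meeting finitely many working points exactly (Theorem 3), and an explicit formula for the limit of optimized characteristics as the penalty parameter tends to zero (Theorem 4). These answers do not depend on the geometry, the Debye length, the intrinsic density or the reference doping. As in [BHP07], no restriction is placed on the sign, the amplitude or the feature size of the doping, and this freedom is essential to the construction. Dynamical stability is not discussed.

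Several ingredients have precedents. The use of a potential as design variable goes back to [BP03]. High-contrast conductivities were used to characterize limits of linear diffusion problems in [CS02]. The description of weakly conducting transistors as gate-controlled linear resistors is known in circuit design [VA93]. The amplifying network below combines the idea of a Bernoulli factory [KO94] with a density argument in the style of [Cy89].

Section 2 introduces the model and a fixed point formulation. In Section 3 we derive the restrictions on the characteristics, including a stronger one for one-dimensional unipolar diodes. The doping profiles are constructed in Section 4, and the attainability results are proved in Section 5.

## 2 Models for the Design of Characteristics

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain. The contacts $\Gamma_0,\Gamma_1$ are nonempty, relatively open subsets of $\partial\Omega$ with disjoint closures. Writing the electron and hole densities in Slotboom variables as $n=e^Vu$ and $p=\delta^4e^{-V}v$, the scaled model reads (cf. [MRS90])

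$$\lambda^2\Delta V=e^Vu-\delta^4e^{-V}v-C,\qquad \nabla\cdot(e^V\nabla u)=0,\qquad \nabla\cdot(e^{-V}\nabla v)=0, \tag{2}$$

$$V=V_{bi}+jU,\qquad u=e^{-jU},\qquad v=e^{jU}\qquad\text{on }\Gamma_j,\ j=0,1, \tag{3}$$

with homogeneous Neumann conditions on the rest of $\partial\Omega$. The Debye length $\lambda>0$, the intrinsic density $\delta^2\ge0$ and the built-in potential $V_{bi}\in H^1(\Omega)\cap L^\infty(\Omega)$ are fixed. The case $\delta=0$ is the unipolar model. For a doping profile $C\in L^\infty(\Omega)$, a *steady state* is a weak solution in $(H^1\cap L^\infty)^3$.

Let $\mathcal Z$ be the set of $\zeta\in H^1(\Omega)$ with $\zeta=j$ on $\Gamma_j$. The current leaving through $\Gamma_0$ is

$$I=-\int_\Omega\left(e^V\nabla u-\delta^4e^{-V}\nabla v\right)\cdot\nabla\zeta\,dx,$$

independently of $\zeta\in\mathcal Z$. We fix $M>0$ and define the *diagram*

$$\mathcal D(C)=\{(U,I):\ |U|\le M,\ I\text{ is the current of a steady state at voltage }U\}.$$

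The *sector* $S_g$ is the set of points satisfying (1) and $|U|\le M$. A *crossing continuum* is a compact connected subset of $[-M,M]\times\mathbb R$ that meets both lines $U=\pm M$. We write $U_-=\min(U,0)$ and $U_+=\max(U,0)$.

Given a reference profile $C^*\in L^\infty(\Omega)$, our designs will belong to

$$\mathcal A=C^*+C_c^1(\Omega).$$

They agree with $C^*$ near the contacts, which is consistent with keeping $V_{bi}$ fixed.

For $U=0$ we have $u=v=1$, and the remaining monotone equation has a unique solution $V_0\in H^1\cap L^\infty$. We use the *equilibrium density* $\sigma=e^{V_0}$ as design variable. Let $V^*$ be the equilibrium potential of $C^*$; it belongs to $C^1(\Omega)$ by interior regularity. For every $\psi\in C_c^\infty(\Omega)$, the function $e^{V^*+\psi}$ is the equilibrium density of

$$C=C^*-\lambda^2\Delta\psi+e^{V^*}(e^\psi-1)-\delta^4e^{-V^*}(e^{-\psi}-1)\in\mathcal A. \tag{4}$$

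In terms of $w=V-V_0$, the system (2) becomes

$$\lambda^2\Delta w=\sigma(e^wu-1)-\delta^4\sigma^{-1}(e^{-w}v-1), \tag{5}$$

$$\nabla\cdot(\sigma e^w\nabla u)=0,\qquad\nabla\cdot(\sigma^{-1}e^{-w}\nabla v)=0, \tag{6}$$

with $w=jU$ on $\Gamma_j$. This makes sense for every $\sigma$ with $\log\sigma\in L^\infty(\Omega)$.

Let $\mathcal W=\{w\in L^2(\Omega):|w|\le M\}$. Given $w\in\mathcal W$, solve (6) for $u$ and $v$. With these functions fixed, let $T_{\sigma,U}w$ be the bounded solution of (5). This is a version of the Gummel map, and its fixed points are the steady states. Define the conductance

$$\mathcal G(a)=\min_{\zeta\in\mathcal Z}\int_\Omega a|\nabla\zeta|^2dx.$$

Then $u=1-(1-e^{-U})\zeta$, where $\zeta$ is the minimizer for $a=\sigma e^w$, and similarly for $v$. Hence the current is

$$I_{\sigma,U}(w)=(1-e^{-U})\,\mathcal G(\sigma e^w)+\delta^4(e^U-1)\,\mathcal G(\sigma^{-1}e^{-w}). \tag{7}$$

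**Lemma 1.** *Let $|U|\le M$.*

*(i) For every bounded $w$, the function $T_{\sigma,U}w$ is well defined and $U_-\le T_{\sigma,U}w\le U_+$. If $U\ne0$, both inequalities are strict in $\Omega$.*

*(ii) Let $\sigma_k\to\sigma$ a.e. with $\log\sigma_k$ uniformly bounded, let $U_k\to U$ in $[-M,M]$, and let $w_k\in\mathcal W$. Then $T_{\sigma_k,U_k}w_k$ is bounded in $H^1(\Omega)$. If $w_k\to w$ in $L^2$, then $T_{\sigma_k,U_k}w_k\to T_{\sigma,U}w$ in $L^2$ and $I_{\sigma_k,U_k}(w_k)\to I_{\sigma,U}(w)$.*

*Proof.* By the maximum principle, $-\log u$ and $\log v$ take values in $[U_-,U_+]$. The right-hand side of (5) is increasing in $w$, nonpositive at $U_-$ and nonnegative at $U_+$. These constants are therefore a sub- and a supersolution, which gives a unique bounded solution $\hat w$ and the bounds. The functions $z=U_+-\hat w$ and $z=\hat w-U_-$ satisfy $\Delta z\le cz$ for some constant $c$. For $U\neq0$ neither vanishes identically, so both are positive by the strong maximum principle.

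In (ii), the $H^1$-bound holds because the right-hand side of (5) is uniformly bounded. If $w_k\to w$, then $a_k=\sigma_ke^{w_k}$ converges boundedly in measure to $a=\sigma e^w$. The corresponding minimizers satisfy

$$\int_\Omega a_k|\nabla(\zeta_k-\zeta)|^2dx=\int_\Omega(a-a_k)\nabla\zeta\cdot\nabla(\zeta_k-\zeta)\,dx,$$

so $\zeta_k\to\zeta$ in $H^1$. The same holds for the holes, and the currents converge. Every $L^2$-limit point of $T_{\sigma_k,U_k}w_k$ solves the limiting equation (5) and thus equals $T_{\sigma,U}w$. ∎

## 3 Restrictions on the Characteristics

### 3.1 General Devices

The bounds of Lemma 1 do not involve the doping. This leads directly to (1).

**Theorem 1.** *Let $C\in L^\infty(\Omega)$ have equilibrium density $\sigma$, and put $g=\mathcal G(\sigma)+\delta^4\mathcal G(\sigma^{-1})$. Then $\mathcal D(C)$ is a compact subset of $S_g$ and contains a crossing continuum. At its points with $U\ne0$, both inequalities in (1) are strict.*

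*Proof.* If $a<b$ a.e., testing with the minimizer for $b$ shows that $\mathcal G(a)<\mathcal G(b)$. For a steady state with $U\ne0$, Lemma 1 therefore places $\mathcal G(\sigma e^w)/\mathcal G(\sigma)$ strictly between $1$ and $e^U$. Likewise, $\mathcal G(\sigma^{-1}e^{-w})/\mathcal G(\sigma^{-1})$ lies strictly between $1$ and $e^{-U}$. Inserting this into (7) gives the strict form of (1). For $U=0$ the current vanishes.

Extend $T_{\sigma,U}$ to $L^2(\Omega)$ by first truncating its argument at $\pm M$. This gives a continuous map $[-M,M]\times L^2\to L^2$ with relatively compact range. Its set of fixed points $(U,w)$ is compact. By the Leray–Schauder continuation theorem [LS34], that set contains a continuum meeting $U=-M$ and $U=M$. The diagram is its image under the continuous map $(U,w)\mapsto(U,I_{\sigma,U}(w))$. ∎

For $g>0$ it is convenient to parametrize the sector by the homeomorphism

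$$\Phi:Y\to S_g,\qquad\Phi(U,s)=\big(U,\ ge^s(1-e^{-U})\big), \tag{8}$$

where $Y=\{(U,s):|U|\le M,\ U_-\le s\le U_+\}$.

### 3.2 One-Dimensional Unipolar Diodes

For the diodes analyzed in [BHP07], uniqueness of the steady state is known (cf. [GS92]). A comparison argument shows that most curves in the sector are out of reach for them.

**Proposition 1.** *Let $\Omega=(0,1)$, $\Gamma_j=\{j\}$ and $\delta=0$. Then $\mathcal D(C)=\{\Phi(U,s(U)):|U|\le M\}$, where $s$ is nondecreasing and has Lipschitz constant at most one.*

*Proof.* The functions $E=w_x$ and $q=w+\log u$ belong to $C^1([0,1])$ and satisfy

$$\lambda^2E_x=\sigma(e^q-1),\qquad q_x=E-I\sigma^{-1}e^{-q},\qquad q(0)=q(1)=0.$$

Take two steady states with currents $I_2\ge I_1$, and put $\tilde E=E_2-E_1$ and $\tilde q=q_2-q_1$. Then $\tilde E_x$ has the sign of $\tilde q$. At a negative minimum of $\tilde E$, in the interior or at an end point, we would have $\tilde q=0$ and hence $\tilde q_x<0$. The point would then be a strict local maximum of $\tilde E$, a contradiction.

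Thus $\tilde E\ge0$, and $0\le w_2-w_1\le U_2-U_1$. This gives uniqueness at each voltage and the assertion for $s(U)=\log(\mathcal G(\sigma e^w)/\mathcal G(\sigma))$. ∎

## 4 Construction of Doping Profiles

From now on $d\in\{2,3\}$. The construction uses three regions of very high electron density, called *gates*, on each of which $w$ is almost constant. Two are connected to the contacts and have potentials $0$ and $U$. The third has an unknown potential $s$.

A small channel next to a gate follows the potential of that gate. By (6), a channel next to the third gate can therefore carry the current $ge^s(1-e^{-U})$ of (8). A network of further channels, carrying almost no current, will drive $s$ up or down according to the sign of a prescribed function $f(U,s)$.

### 4.1 Gated Networks

A *gated network* is a finite connected graph, possibly with multiple edges, that has three distinguished vertices $0,1,2$. Each edge $e$ has distinct end points $e^\pm$, a weight $\kappa_e>0$ and a label $j(e)\in\{0,1,2\}$. For $(U,s)\in[-M,M]^2$ we set $(\varphi_0,\varphi_1,\varphi_2)=(0,U,s)$ and

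$$\mathcal Q(h)=\sum_e\kappa_e\exp(\varphi_{j(e)})\,(h_{e^+}-h_{e^-})^2.$$

Let $h$ minimize $\mathcal Q$ subject to $h_0=0$ and $h_1=1$, so that $0\le h\le1$. The conductance and the output potential of the network are

$$E(U,s)=\mathcal Q(h),\qquad F(U,s)=\phi_U(h_2),\qquad\text{where }\ \phi_U(z)=-\log\big(1-(1-e^{-U})z\big).$$

The function $\phi_U$ maps $[0,1]$ onto $[U_-,U_+]$ with Lipschitz constant at most $e^M$. It satisfies $\phi_U(0)=0$ and $\phi_U(1)=U$.

We shall need parameters $t\in\Theta=[-1,1]^r$, where $r=0$ is allowed. Let

$$f_t=f^0+\sum_{i=1}^rt_if^i,\qquad f^i\in C([-M,M]^2). \tag{9}$$

**Proposition 2.** *Let $g,\varepsilon>0$. There is a planar gated network with $0,1,2$ on the outer face, whose weights are positive affine functions of $t\in\Theta$, such that for all $t,U,s$*

$$|1-e^{-U}|\,|E_t(U,s)-ge^s|\le\varepsilon,$$

$$f_t(U,s)\ge\varepsilon\ \Rightarrow\ F_t(U,s)\ge U_+-\varepsilon,\qquad f_t(U,s)\le-\varepsilon\ \Rightarrow\ F_t(U,s)\le U_-+\varepsilon.$$

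*Proof.* The functions $(1+be^U+b'e^s)^{-1}$ with $b,b'>0$ span a dense subspace of $C([-M,M]^2)$. Indeed, suppose that a signed measure annihilates all of them. Expanding for small $b,b'$ shows that it annihilates $e^{iU+ks}$ for all integers $i,k\ge0$, so it vanishes by the Stone–Weierstrass theorem.

Approximating each $Uf^i$, we find $\Lambda_k=1+b_ke^U+b_k'e^s$ and affine functions $\gamma_k(t)$, $1\le k\le k_0$, with

$$\Big|Uf_t(U,s)-\sum_{k=1}^{k_0}\frac{\gamma_k(t)}{\Lambda_k}\Big|\le\frac{\varepsilon^2}2. \tag{10}$$

Extend these data periodically in $k$, and fix $\beta>0$ with $\beta|\gamma_k|<1$ on $\Theta$.

Let $N$ be a multiple of $k_0$ and let $L>1$. We form a triangular array (a Galton board) with vertices $(k,i)$, where $0\le k\le N$ and $i\in\{-k,-k+2,\dots,k\}$. Join $(k-1,i)$ to $(k,i\pm1)$ by three parallel edges with labels $0,1,2$ and respective weights

$$L^{k-N-1}(1\pm\beta\gamma_k(t)),\qquad L^{k-N-1}b_k,\qquad L^{k-N-1}b'_k.$$

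The apex $(0,0)$ is vertex $2$. The vertices $(N,i)$ with $i\le0$ are merged into vertex $0$, and those with $i>0$ into vertex $1$. Below the array we add one edge from $0$ to $1$ with label $2$ and weight $g$. This graph is planar with $0,1,2$ on the outer face.

For fixed $N$, all weights of the array are $O(1/L)$, so $E_t=ge^s+O(1/L)$. At $(k-1,i)$, the edges to the preceding row are weaker by a factor $O(1/L)$ than those to the next row. The optimality condition for $h$ therefore reads

$$h_{(k-1,i)}=p_k^+h_{(k,i+1)}+p_k^-h_{(k,i-1)}+O(1/L),\qquad p_k^\pm=\frac12\Big(1\pm\frac{\beta\gamma_k(t)}{\Lambda_k}\Big).$$

Let $X_N$ be a sum of $N$ independent random signs, the $k$-th of which is $\pm1$ with probability $p_k^\pm$. Iterating gives $h_2\to\mathbb P(X_N>0)$ as $L\to\infty$, uniformly in $t,U,s$.

The two implications are trivial for $|U|\le\varepsilon$. If $|U|>\varepsilon$ and $|f_t|\ge\varepsilon$, then by (10) the mean of $X_N$ has the sign of $Uf_t$ and modulus at least $N\beta\varepsilon^2/(2k_0)$. The variance is at most $N$. By Chebyshev's inequality, $\mathbb P(X_N>0)$ is within $4k_0^2/(N\beta^2\varepsilon^4)$ of $1$ if $Uf_t>0$, and within the same distance of $0$ if $Uf_t<0$.

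Choosing first $N$ and then $L$ large, we obtain $|F_t-U|\le\varepsilon$ in the first case and $|F_t|\le\varepsilon$ in the second. For either sign of $U$, this is the assertion. ∎

### 4.2 Realization in the Device

We now transfer the network to (5), (6). To produce steady states at prescribed places later on, we also treat convex combinations of the Gummel map with certain fixed functions.

**Proposition 3.** *Let $d\in\{2,3\}$, let $g,\varepsilon>0$, and let $f_t$ be as in (9). There exist*

- *profiles $C_t\in\mathcal A$ whose equilibrium densities $\sigma_t$ depend continuously on $t\in\Theta$ in $L^\infty(\Omega)$,*
- *a functional $m$, the mean value over a fixed open subset of $\Omega$,*
- *functions $w_{U,\xi}\in\mathcal W$ with $m(w_{U,\xi})=\xi$, for $|U|,|\xi|\le M$,*

*with the following property. If $w\in\mathcal W$ satisfies*

$$w=\tau\,T_{\sigma_t,U}w+(1-\tau)\,w_{U,\xi} \tag{11}$$

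*for some $t,U,\xi$ and $\tau\in[0,1]$, then $s=m(w)$ and $\hat s=m(T_{\sigma_t,U}w)$ satisfy*

$$|I_{\sigma_t,U}(w)-ge^s(1-e^{-U})|<\varepsilon, \tag{12}$$

$$f_t(U,s)\ge\varepsilon\ \Rightarrow\ \hat s>U_+-\varepsilon,\qquad f_t(U,s)\le-\varepsilon\ \Rightarrow\ \hat s<U_-+\varepsilon. \tag{13}$$

*Proof.* Take the network of Proposition 2 with $\varepsilon/2$ in place of $\varepsilon$. It suffices to arrange that all solutions of (11) satisfy

$$|I_{\sigma_t,U}(w)-(1-e^{-U})E_t(U,s)|+|\hat s-F_t(U,s)|<\varepsilon/2. \tag{14}$$

Let $\theta\in(0,1)$. Its value will be fixed in Step 5, depending only on the network, $M$ and $\varepsilon$.

*Step 1: Layout.* Let $B=(-1,1)^d$. For $d=2$ the gates are

$$D_0=(-1,-\tfrac12)\times(-\tfrac34,-\tfrac12),\quad D_1=(\tfrac12,1)\times(-\tfrac34,-\tfrac12),\quad D_2=(-\tfrac14,\tfrac14)\times(\tfrac12,\tfrac34),$$

and $o_j$ denotes the midpoint of the upper side of $D_j$. For $d=3$ we multiply the gates, the points $o_j$, and the pads and channels constructed below by $(-\frac12,\frac12)$. Put $D=D_0\cup D_1\cup D_2$ and $O=B\setminus\overline D$.

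The set $O$ satisfies a uniform exterior cone condition. By the boundary Hölder estimate [GT83, Theorem 8.27], there is $\rho>0$ with the following property. If $z\in H^1_{loc}(B)$ is harmonic in $O$, vanishes on $D_j$ and satisfies $|z|\le2M$, then

$$|z|\le\theta\quad\text{within distance }\rho\text{ of }o_j. \tag{15}$$

We describe the rest of the layout in the plane. Draw the network in $B$ with polygonal edges, with the vertices $0,1,2$ enlarged to the gates, and with everything else in $O$. Mark one point inside a straight part of each edge.

Since $O$ is connected, we can move the marked points, one after another, to distinct positions in $O$ such that the point of $e$ is within $\rho/2$ of $o_{j(e)}$. To move a point along a smooth path $\gamma$ in $O$ that avoids the other marked points, we use the flow of the time-dependent field $\chi(y-\gamma)\gamma'$. Here $\chi$ is a cutoff function with small support that equals one near the origin. The resulting diffeomorphism is the identity outside a compact subset of $O$ and a translation near each marked point. The new drawing thus has no crossings, and its edges are still straight near the marked points.

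Thicken the edges and vertices slightly, and cut a square of full width out of each edge at its marked point. These open squares are the *channels* $Q_e$. Their closures are pairwise disjoint and lie in $O$, and $Q_e$ is within distance $\rho$ of $o_{j(e)}$. The remainder consists of one Lipschitz domain $P_\nu$ for each vertex $\nu$, called a *pad*, with $P_j\supset D_j$. The pads have disjoint closures. The set $\overline{Q_e}$ meets them exactly in two opposite sides, which lie on $\partial P_{e^+}$ and $\partial P_{e^-}$.

In both dimensions, a function $\zeta\in H^1(Q_e)$ with constant traces $h_{e^\pm}$ on these two faces satisfies

$$\int_{Q_e}|\nabla\zeta|^2dy\ge(h_{e^+}-h_{e^-})^2, \tag{16}$$

with equality if $\zeta$ is affine. We fix Lipschitz functions $z_\nu$ on $\overline B$ that equal one on $P_\nu$, vanish on the other pads, are affine on each channel, and are constant near each $\overline{D_j}$.

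*Step 2: A piecewise constant density.* We may assume $0\in\Omega$. For small $\ell>0$ we place the layout in $\ell B\Subset\Omega$. We prolong $\ell D_0$ and $\ell D_1$ by tubes to Lipschitz domains $A_0,A_1\subset\Omega$ with disjoint closures. They are chosen so that $\overline{A_j}\cap\ell\overline B=\ell\overline{D_j}$, and so that $\overline{A_j}\cap\partial\Omega$ is a patch of $\Gamma_j$ with nonempty relative interior. This is possible also for $d=2$, since an arc joining two different boundary components of $\Omega\setminus\ell\overline B$ does not disconnect it.

Let $\Sigma$ be the intersection of $\Omega$ with a neighborhood of $\overline{\Gamma_0}$, so thin that $\overline\Sigma$ misses $\ell\overline B\cup\overline{A_1}\cup\overline{\Gamma_1}$. Each $z_\nu(\cdot/\ell)$ has a Lipschitz extension $Z_\nu$ to $\overline\Omega$ that is constant on $A_0\cup\Sigma\cup\Gamma_0$ and on $A_1\cup\Gamma_1$. Define

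$$\sigma_{\ell,t}=\begin{cases}R_\ell&\text{on }A_0\cup A_1\cup\Sigma\cup\ell D_2,\\ \ell^{2-d}\,\ell^{-1/2}&\text{on each }\ell(P_\nu\setminus D),\\ \ell^{2-d}\,\kappa_e(t)&\text{on each }\ell Q_e,\\ \ell^{2-d}\,\ell^{1/2}&\text{on the rest of }\ell B,\\ \eta_\ell&\text{on the rest of }\Omega.\end{cases}$$

Here $\eta_\ell>0$ is so small that $\eta_\ell\int_\Omega|\nabla Z_\nu|^2dx\le\ell$ for all $\nu$. The number $R_\ell\ge\ell^{-3}$ is so large that

$$\mathcal G(\sigma_{\ell,t}^{-1})\le\ell,\qquad\Big|\frac1{|\ell D_j|}\int_{\ell D_j}\zeta\,dx-j\Big|^2\le\ell R_\ell\int_{A_j}|\nabla\zeta|^2dx \tag{17}$$

for all $\zeta\in\mathcal Z$ and $j=0,1$. The first condition is met by using a test function that varies only in $\Sigma$. The second follows from the Poincaré inequality on $A_j$.

Let $m$ be the mean value over $\ell D_2$. Let $w_{U,\xi}$ equal $U$ on $\ell D_1$ and on the scaled channels with label $1$. Let it equal $\xi$ on $\ell D_2$ and on the scaled channels with label $2$, and zero elsewhere.

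We claim that (14) holds for $\sigma_{\ell,t}$ if $\ell$ is small. Otherwise there are solutions $w_\ell$ of (11) that violate (14) along a sequence $\ell\to0$. We pass to subsequences without further mention, and assume that their parameters $t_\ell,U_\ell,\xi_\ell,\tau_\ell$ converge to $t,U,\xi,\tau$. Write $\sigma_\ell=\sigma_{\ell,t_\ell}$ and $\hat w_\ell=T_{\sigma_\ell,U_\ell}w_\ell$. On $\ell B$ we use the variable $y=x/\ell$, and $c$ denotes constants independent of $\ell$.

*Step 3: The continuity equation.* Let $\zeta_\ell$ be the minimizer for $\mathcal G_\ell=\mathcal G(\sigma_\ell e^{w_\ell})$. Then $0\le\zeta_\ell\le1$ and $u_\ell=1-(1-e^{-U_\ell})\zeta_\ell$. For a fixed vector $h$ with $h_0=0$ and $h_1=1$, the test function $\sum_\nu h_\nu Z_\nu\in\mathcal Z$ gives

$$\mathcal G_\ell\le\sum_e\kappa_e(t_\ell)\,(h_{e^+}-h_{e^-})^2\,\frac1{|Q_e|}\int_{Q_e}\exp(w_\ell)\,dy+c\,\ell^{1/2}. \tag{18}$$

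In particular, $\mathcal G_\ell$ is bounded. With $a_\ell(y)=\ell^{d-2}\sigma_\ell(\ell y)$ we obtain $\int_Ba_\ell|\nabla\zeta_\ell|^2dy\le c$.

Since $a_\ell\ge\ell^{-1/2}$ on the pads, $\zeta_\ell$ converges in $H^1(P_\nu)$ to a constant $\bar h_\nu$. It converges weakly in each $H^1(Q_e)$ to a function with traces $\bar h_{e^\pm}$. By (17), $\bar h_0=0$ and $\bar h_1=1$.

Let $\exp(-s_j^\ell)$ be the mean of $u_\ell$ over $D_j$. Then

$$(s_0^\ell,s_1^\ell,s_2^\ell)\to(\bar s_0,\bar s_1,\bar s_2)=(0,U,\phi_U(\bar h_2)).$$

As $a_\ell=\ell^{d-2}R_\ell$ on the gates, the Poincaré inequality yields

$$\ell^2R_\ell\int_{D_j}|u_\ell-\exp(-s_j^\ell)|^2dy\le c\,\ell^{4-d}. \tag{19}$$

*Step 4: The Poisson equation.* In the variable $y$, the coefficients of the electron and hole terms in (5) are $\ell^{4-d}a_\ell$ and $\delta^4\ell^d/a_\ell$. For small $\ell$ we have $a_\ell\ge\ell^{1/2}$ in $B$ and $a_\ell\le\ell^{-1/2}$ in $O$. Hence, with a remainder that is uniform in $B$,

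$$\lambda^2\Delta\hat w_\ell=\ell^2R_\ell\,\mathbf 1_D\,(e^{\hat w_\ell}u_\ell-1)+O(\ell^{1/2}). \tag{20}$$

Put $q_\ell=\hat w_\ell-\sum_{j=0}^2s_j^\ell z_j$. On $D_j$ we have $|q_\ell|\le2M$ and

$$\begin{aligned}q_\ell(e^{\hat w_\ell}u_\ell-1)&=q_\ell(e^{q_\ell}-1)+q_\ell e^{\hat w_\ell}\big(u_\ell-\exp(-s_j^\ell)\big)\\&\ge\tfrac12e^{-2M}q_\ell^2-c\,|u_\ell-\exp(-s_j^\ell)|^2.\end{aligned}$$

Test (20) with $\chi^2q_\ell$, where $\chi\in C_c^\infty(B)$. Young's inequality and (19) give

$$\int_B\chi^2|\nabla\hat w_\ell|^2dy+\ell^2R_\ell\int_D\chi^2q_\ell^2\,dy\le c(\chi).$$

Thus $\hat w_\ell$ converges weakly in $H^1_{loc}(B)$ and a.e. to a function $\hat w$. It is harmonic in $O$ by (20). It equals $\bar s_j$ on $D_j$, because $\ell^2R_\ell\to\infty$. By (15), $|\hat w-\bar s_{j(e)}|\le\theta$ on $Q_e$.

It follows from (11) that $w_\ell$ also converges a.e. in $B$, to a function $w$, and that

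$$m(\hat w_\ell)\to\phi_U(\bar h_2),\qquad m(w_\ell)\to s:=\tau\bar s_2+(1-\tau)\xi.$$

With $(\varphi_0,\varphi_1,\varphi_2)=(0,U,s)$, the definition of $w_{U,\xi}$ gives

$$|w-\varphi_{j(e)}|\le\theta\quad\text{on }Q_e. \tag{21}$$

*Step 5: Comparison with the network.* Let $\mathcal Q$, $h$ and $E=\mathcal Q(h)$ be the quadratic form, its minimizer and its minimum for the limiting values $t,U,s$. For an upper bound we use (18) and (21). For a lower bound we keep only the energy in the channels and use weak lower semicontinuity, (16) and (21). This yields

$$e^{-\theta}E\le e^{-\theta}\mathcal Q(\bar h)\le\liminf\mathcal G_\ell\le\limsup\mathcal G_\ell\le e^\theta E.$$

By optimality of $h$,

$$\mathcal Q(\bar h-h)=\mathcal Q(\bar h)-E\le(e^{2\theta}-1)E.$$

The graph is connected and its weights are bounded above and below on $\Theta$, so $|\bar h_2-h_2|=O(\sqrt\theta)$. The hole current in (7) tends to zero by (17).

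The upper limit of the left-hand side of (14) is therefore at most $c_0\sqrt\theta$, where $c_0$ depends only on the network and on $M$. We choose $\theta$ at the outset so that $c_0\sqrt\theta<\varepsilon/2$. This gives a contradiction and proves the claim of Step 2.

*Step 6: Smoothing.* Fix such a small $\ell$. Let $\varrho_k$ be standard mollifiers, and let $\chi_k\in C_c^\infty(\Omega)$ satisfy $0\le\chi_k\le1$ and $\chi_k\to1$ pointwise. Extending functions by zero outside $\Omega$, set

$$\psi_t^k=\chi_k\cdot\big(\varrho_k*(\log\sigma_{\ell,t}-V^*)\big),\qquad\sigma_t^k=e^{V^*+\psi_t^k}.$$

By (4), $\sigma^k_t$ is the equilibrium density of a profile in $\mathcal A$, and it is continuous in $t$. The functions $\log\sigma_t^k$ are uniformly bounded, and $\sigma^k_{t_k}\to\sigma_{\ell,t}$ a.e. whenever $t_k\to t$.

Suppose that for infinitely many $k$ a solution $w_k$ of (11) with density $\sigma^k_{t_k}$ violates (14). By Lemma 1(ii) and (11), a subsequence of $w_k$ converges in $L^2$, together with its parameters. The limit solves (11) for $\sigma_{\ell,t}$ and violates (14), which is impossible. Hence $\sigma_t=\sigma_t^k$ has the required properties for large $k$. ∎

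## 5 Attainable Characteristics

### 5.1 Complete Diagrams

We can now show that the restrictions of Theorem 1 are the only ones that survive approximation. Convergence of compact sets is understood in the Hausdorff distance.

**Theorem 2.** *Let $d\in\{2,3\}$, and let $K\subset[-M,M]\times\mathbb R$ be nonempty and compact. For the model (2), (3), the following are equivalent:*

*(a) $K$ is a limit of diagrams $\mathcal D(C_k)$ with $C_k\in L^\infty(\Omega)$.*

*(b) $K$ is a limit of diagrams $\mathcal D(C_k)$ with $C_k\in\mathcal A$.*

*(c) $K\subset S_g$ for some $g\ge0$, and $K$ contains a crossing continuum.*

*Proof.* Clearly (b) implies (a). Assume (a). By Theorem 1, $\mathcal D(C_k)\subset S_{g_k}$, and the lower bound in (1) at $U=M$ shows that $(g_k)$ is bounded. Along a subsequence $g_k\to g$, and the crossing continua in $\mathcal D(C_k)$ converge by Blaschke's selection theorem. Their limit is a crossing continuum in $K\subset S_g$, which proves (c).

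Now assume (c). If $g=0$, then $K=S_0$ is the limit of the sectors $S_g$ as $g\downarrow0$, so we may suppose $g>0$. Put $K'=\Phi^{-1}(K)\subset Y$, and let $K_0\subset K'$ be a crossing continuum.

In the rectangle $X=[-M,M]\times[-M-1,M+1]$, let $X^-$ be the component of $X\setminus K_0$ containing the bottom side. It is relatively open and path connected. It does not meet the top side, because every path from bottom to top intersects a continuum joining the other two sides. Define

$$f=\operatorname{dist}(\cdot,K')\ \text{ on }X^-,\qquad f=-\operatorname{dist}(\cdot,K')\ \text{ on }X\setminus X^-.$$

This function is continuous, since the relative boundary of $X^-$ lies in $K_0$.

Let $\eta>0$. Choose a finite set of interior points $(U_i,s_i)$ of $Y$ whose Hausdorff distance from $K'$ is less than $\eta$. For sufficiently small $b\in(0,\eta)$ we have $(U_i)_-<s_i-b$ and $s_i+b<(U_i)_+$. For such a small $b$ we can also modify $f$ continuously, inside the open $\eta$-neighborhood of $K'$, so that

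$$f(U_i,s)=s_i-s\qquad\text{for }|s-s_i|\le b.$$

Apply Proposition 3 to this function, with $r=0$ and $\varepsilon=b$. Let $C$ and $\sigma$ be the resulting profile and density. Let $K''$ be the set of all $(U,m(w))$, where $w$ is a steady state at a voltage $|U|\le M$. By Lemma 1, $K''\subset Y$.

We first show that every $(U,s)\in K''$ has distance less than $\eta$ from $K'$. Otherwise $|f(U,s)|\ge\eta>\varepsilon$, and (13) applies with $\hat s=s$.

- If $f(U,s)>0$, then $(U,s)\in X^-$ and $s>U_+-\varepsilon$. The vertical segment from this point to the top side leaves $Y$ within distance $\varepsilon$, so it avoids $K'$. Then $X^-$ meets the top side, a contradiction.
- If $f(U,s)<0$, then $(U,s)\notin X^-$ and $s<U_-+\varepsilon$. The segment to the bottom side avoids $K'$, which forces $(U,s)\in X^-$, again a contradiction.

Next we find a steady state near each $(U_i,s_i)$. Write $T=T_{\sigma,U_i}$, and define a continuous map $\Pi:\mathcal W\to\mathcal W$ by

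$$\Pi z=\tau(z)z+(1-\tau(z))\,w_{U_i,s_i},\qquad\tau(z)=\frac b{\max\{b,|m(z)-s_i|\}}.$$

By Schauder's theorem, $\Pi T$ has a fixed point $w$, and $w$ solves (11). If $\hat s>s_i+b$, then $s=s_i+b$ and $f(U_i,s)=-\varepsilon$. Now (13) gives $\hat s<(U_i)_-+b<s_i$, which is impossible. The case $\hat s<s_i-b$ is excluded in the same way. Hence $\tau(Tw)=1$, and $w$ is a steady state with $|m(w)-s_i|\le b$.

The Hausdorff distance between $K''$ and $K'$ is therefore at most $2\eta$. By (12), the distance between $\mathcal D(C)$ and $\Phi(K'')$ is at most $\eta$. Since $\Phi$ is uniformly continuous and $\eta$ is arbitrary, (b) follows. ∎

The theorem covers decreasing branches, folds and detached components. It controls all steady states of the approximating devices, which matters when the target is a graph.

**Corollary 1.** *Let $d\in\{2,3\}$ and $I^*\in C([-M,M])$. Then*

$$\inf_{C\in\mathcal A}\ \max_{(U,I)\in\mathcal D(C)}|I-I^*(U)|=0$$

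*if and only if the graph of $I^*$ lies in $S_g$ for some $g\ge0$.*

*Proof.* Every diagram projects onto $[-M,M]$, and $I^*$ is uniformly continuous. Hence the maximum tends to zero exactly when the diagrams converge to the graph of $I^*$. This graph is a crossing continuum, so Theorem 2 applies. ∎

By Proposition 1, both statements fail for one-dimensional unipolar diodes.

### 5.2 Finitely Many Working Points

Finitely many prescribed currents can be met without error. For a single working point, the following criterion reduces to the sign condition found in one dimension in [BHP07, Theorem 9].

**Theorem 3.** *Let $d\in\{2,3\}$, let $U_1,\dots,U_r$ be distinct nonzero voltages, and let $I_1,\dots,I_r\in\mathbb R$. There is a profile $C\in\mathcal A$ that has, for every $i$, a steady state of (2), (3) with current $I_i$ at voltage $U_i$ if and only if $U_iI_i>0$ for all $i$ and*

$$\max_i\frac{|I_i|}{e^{|U_i|}-1}<\min_i\frac{|I_i|}{1-e^{-|U_i|}}. \tag{22}$$

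*Proof.* Take $M\ge\max_i|U_i|$. The conditions say precisely that all points $(U_i,I_i)$ satisfy (1) strictly with a common $g>0$. They are necessary by Theorem 1.

Conversely, write $I_i=ge^{s_i}(1-e^{-U_i})$, and choose $b>0$ with $[s_i-b,s_i+b]\subset[(U_i)_-,(U_i)_+]$ for all $i$. Let $\omega_i$ be a continuous function that equals one at $U_i$ and vanishes at the other prescribed voltages. Apply Proposition 3 to

$$f_t(U,s)=\sum_{i=1}^r\omega_i(U)(s_i+bt_i)-s.$$

Consider a steady state of $C_t$ at voltage $U_i$. If $f_t(U_i,s)\ge\varepsilon$, then $s\le(U_i)_+-\varepsilon$, which contradicts (13). Similarly, $f_t(U_i,s)\le-\varepsilon$ is impossible. Thus $|s-s_i-bt_i|<\varepsilon$, and by (12) the current satisfies $I/I_i=e^{bt_i}+O(\varepsilon)$. For small $\varepsilon$ we obtain

$$I/I_i>1\ \text{ if }t_i=1,\qquad I/I_i<1\ \text{ if }t_i=-1. \tag{23}$$

Let $\pi$ be the projection of $\mathbb R$ onto $[-1,1]$. On $\Theta\times\mathcal W^r$ consider the map with components

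$$t_i\mapsto\pi\Big(t_i+1-\frac{I_{\sigma_t,U_i}(w_i)}{I_i}\Big),\qquad w_i\mapsto T_{\sigma_t,U_i}w_i.$$

By Lemma 1 it is continuous with relatively compact range, so it has a fixed point. There, each $w_i$ is a steady state of $C_t$, and (23) excludes $t_i=\pm1$. The projection is therefore inactive, and $I_{\sigma_t,U_i}(w_i)=I_i$ for all $i$. ∎

Thus a finite set of working points is feasible as soon as every pair of them is. For example, the attainable rectification ratios $|I(U)/I(-U)|$ at $U>0$ form exactly the interval $(e^{-U},e^U)$. Its upper end is the ratio of the ideal diode (cf. [GG18]). For $0<U_1<U_2$, the peak-to-valley ratio $I(U_1)/I(U_2)$ has the supremum $(e^{U_1}-1)/(1-e^{-U_2})$, which is not attained.

### 5.3 Small Parameters

We finally return to optimization. Let $\mu$ be a nonzero finite Borel measure on $[-M,M]\setminus\{0\}$, and let $I^*\in L^2(\mu)$ be an arbitrary target. The version of the functional of [HP02] for several voltages is

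$$G_\alpha(C,I)=\frac12\int|I-I^*|^2d\mu+\frac\alpha2\|C-C^*\|^2.$$

Here $C-C^*$ ranges over any normed space of bounded functions containing $C^1_c(\Omega)$, for example $H^1_0\cap L^\infty$ with the $H^1$-norm. The characteristic $I$ is a Borel function with graph in $\mathcal D(C)$. Such a function always exists, since the largest current is upper semicontinuous in $U$.

Let $P_gI^*(U)$ be the point of the interval $[g(1-e^{-U}),\,g(e^U-1)]$ closest to $I^*(U)$.

**Theorem 4.** *Let $d\in\{2,3\}$, and suppose that $G_\alpha(C_\alpha,I_\alpha)\le\inf G_\alpha+o(1)$ as $\alpha\downarrow0$. Then $I_\alpha\to P_{\bar g}I^*$ in $L^2(\mu)$, where $\bar g\ge0$ is any minimizer of*

$$g\mapsto\int|P_gI^*-I^*|^2d\mu.$$

*Proof.* Let $\mathcal K$ be the set of $I\in L^2(\mu)$ that satisfy (1) a.e. for some $g\ge0$. It is a convex cone. It is closed, because $|I|\ge g(1-e^{-|U|})$ bounds $g$ along convergent sequences. Let $\bar I$ be the projection of $I^*$ onto $\mathcal K$. For fixed $g$, the closest function satisfying (1) is $P_gI^*$. Hence $\bar g$ exists, and $\bar I=P_{\bar g}I^*$ for every such minimizer.

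Approximate $\bar I$ in $L^2(\mu)$ by continuous functions and apply $P_{\bar g}$ to them, which does not increase the error. By Corollary 1, there are then admissible pairs $(C,I)$ with $I$ arbitrarily close to $\bar I$. Comparing with each such pair and letting $\alpha\to0$ gives

$$\limsup_{\alpha\to0}\|I_\alpha-I^*\|_{L^2(\mu)}\le\|\bar I-I^*\|_{L^2(\mu)}.$$

By Theorem 1, $I_\alpha\in\mathcal K$. The projection inequality now yields

$$\|I_\alpha-\bar I\|_{L^2(\mu)}^2\le\|I_\alpha-I^*\|_{L^2(\mu)}^2-\|\bar I-I^*\|_{L^2(\mu)}^2\to0.\qquad∎$$

The best fit that dopant profiling can approach in this model is thus found by a minimization in one real variable, without solving the device equations.
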